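\documentclass{llncs}
\usepackage{mathtools}
\usepackage{amsfonts}
\usepackage{hyperref}

\newtheorem{observation}{Observation}
\newcommand{\dotpr}[2]{\langle #1 , #2 \rangle}
\newcommand{\dist}[1]{\lVert #1 \rVert}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}

\title{On deterministic near neighbor search in $l_p$\\ with fast preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study $c$-approximate near neighbor search without false negatives among $n$ points of $l_p^d$. Wygocki gave randomized structures with either $\Oc(n\log n)$ preprocessing time or $\Oc(\log n)$ query time, provided that $c$ exceeds a threshold of order at least $\sqrt d$. For every finite $p$, we remove both the threshold and the randomness.

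For all fixed $p\in[1,\infty)$ and $c>1$, we give a structure that is built deterministically in time $\Oc(d^5n\log n)$ and answers every query in time $\Oc(d^5n^{1-\delta})$, where $\delta=\delta(p,c)>0$. A second deterministic structure has polynomial preprocessing time and query time $\Oc(d^5\log n)$. Both also solve approximate range counting and reporting. When $c$ is a large enough constant, independent of $d$, the query time of the first version drops to $d^{\Oc(1)}n^{\epsilon}$ and the preprocessing time of the second to $d^{\Oc(1)}n^{1+\epsilon}$, for any given $\epsilon>0$.
\end{abstract}

\section{Introduction}

In the $c$-approximate near neighbor problem we preprocess a set $P$ of $n$ points of $l_p^d$. Given a query $q$, we must return a point of $P$ within distance $c$ of $q$, or declare that no point lies within distance $1$. A wrong declaration is a \emph{false negative}. Locality sensitive hashing \cite{IM} produces false negatives with some probability. A Las Vegas structure never does, but its running time is bounded only in expectation, for a query chosen independently of its random bits. A deterministic structure is correct and fast for every query.

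Wygocki \cite{Wyg}, following Pacuk et al.~\cite{PSWW}, excluded false negatives by hashing with scalar products against bounded random vectors. There, \emph{every} hash function keeps every close pair together, and the resulting approximation factor is at least of order $\sqrt d$. His theorem has a `fast query' version and a `fast preprocessing' version. In this paper we obtain both versions, deterministically, for every $c>1$.

We also use bounded hash values, but we ask less of each of them. Inside a ball, we encode points by short vectors over a constant alphabet, so that scalar products of codes approximate distances. We read the codes through all cyclic shifts of one \emph{window} of logarithmically many positions. However the window is chosen, the average of a scalar product over its shifts is exact. This identity takes care of all queries at once, and leaves us free to choose the window greedily by looking at the input alone. The error of the codes grows with the radius of the ball, so the algorithms work in rounds, each of which halves the radius.

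\section{Related Work}

\subsection{The near neighbors}

Our starting point is the following result, stated without its factors depending on $d$.

\begin{theorem}[Wygocki \cite{Wyg}]\label{prev}
Let $p\in[1,\infty]$ and
\[c>\tau_p=\min\bigl\{4\sqrt3\,d^{\max\{1-1/p,\,1/2\}},\ 2d^{1/2+|1/2-1/p|}\bigr\}.\]
There are structures without false negatives that have
\begin{itemize}
\item preprocessing time $\Oc(n^{1+\ln3/\ln(c/\tau_p)})$ and expected query time $\Oc(\log n)$;
\item preprocessing time $\Oc(n\log n)$ and expected query time $\Oc(n^{\ln3/\ln(3c/\tau_p)})$.
\end{itemize}
\end{theorem}

For $p\le2$ much better Las Vegas structures are now known. After the work of Pagh \cite{Pagh} and Ahle \cite{Ahle}, Wei \cite{Wei} matched the Monte Carlo trade-offs of \cite{ALRW} for all $c>1$. Deterministic structures are weaker. Indyk \cite{Ind00} obtained $c=3+\epsilon$ in the Hamming space with polynomial preprocessing; see \cite[Section 3]{AIR}. For $l_1$ and $l_2$, Krauthgamer, Petruschka and Petruschka \cite{KPP} obtained $c=\Oc(\epsilon^{-2}\log\log n)$ with space about $n^{1+\epsilon}$, query time $(d\log n)^{\Oc(1)}$ and polynomial preprocessing. Deterministic algorithms for the offline problem in these two spaces appear in \cite{ACW}. For $l_\infty$, Indyk \cite{Ind01} obtained $c=\Oc(\log\log d)$ deterministically.

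For general $2<p<\infty$, the published structures do not reach factors close to $1$, even when false negatives are allowed. With space $n^{1+\epsilon}$ and query time $n^\epsilon$, the factor $\Oc(p)$ of \cite{ANNRW,KNT} was improved to $\Oc(\log p)$ in \cite{AS}. With polynomial space and query time $(d\log n)^{\Oc(1)}$, the line of work \cite{BG,KPS,KP} has reached $p^{\Oc(1)+\log\log p}$. All of these structures are Monte Carlo.

For approximate range counting in $l_2$, Kalavas and Psarros \cite{KaP} gave a randomized structure of near-linear size. It has polynomial preprocessing time, and its query time is sublinear when few points have distance between $1$ and $c$ from the query.

\subsection{The tools}

Our codes use the sketch of Alon, Matias and Szegedy \cite{AMS}. Li, Mahoney and She \cite{LMS} expanded $l_p$ distances into scalar products for even $p$, and protocols with additive error for scalar products of bounded vectors were studied in \cite{ABF}. Shrinking a ball by repeatedly embedding it into $l_2$ comes from \cite{BG,KPS}. Separating dense clusters from a remainder that hashes well comes from \cite{AR}, and coordinatewise medians serve as centers in \cite{KNT}. Short blocks of coordinates were used for derandomization in \cite{Ind00,Ahle}. We also use shifted grids \cite{Chan}, pessimistic estimators \cite{Rag}, the perceptron argument, Maurey's sparsification \cite{Pis}, an energy increment as in \cite{FK,BRS}, and ball growing \cite{AP}.

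\section{Our contribution}

Let $B(q,r)$ denote the closed ball of $l_p^d$ with center $q$ and radius $r$.

\begin{theorem}\label{main}
Fix $p\in[1,\infty)$. The $c$-approximate near neighbor problem in $l_p^d$ has deterministic solutions with the following worst-case bounds.
\begin{enumerate}
\item For every $c>1$ there are constants $A,\delta>0$ for which we obtain
\begin{itemize}
\item `fast query': preprocessing time $(nd)^A$, query time $\Oc(d^5\log n)$;
\item `fast preprocessing': preprocessing time $\Oc(d^5n\log n)$, query time $\Oc(d^5n^{1-\delta})$.
\end{itemize}
In both versions a query computes the size of a set $S$ with
\[P\cap B(q,1)\subseteq S\subseteq P\cap B(q,c),\]
returns a point of $S$ if there is one, and can list $S$ in additional time $\Oc(|S|)$.
\item For every $\epsilon>0$ there is $c_0=c_0(p,\epsilon)$ such that for $c\ge c_0$ we obtain
\begin{itemize}
\item `fast query': preprocessing time $d^{\Oc(1)}n^{1+\epsilon}$, query time $d^{\Oc(1)}\log n$;
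\item `fast preprocessing': preprocessing time $d^{\Oc(1)}n\log n$, query time $d^{\Oc(1)}n^{\epsilon}$.
\end{itemize}
\end{enumerate}
The constants depend only on $p,c$ in case 1 and only on $p,\epsilon$ in case 2.
\end{theorem}

Case 1 replaces the threshold $\tau_p$ of Theorem \ref{prev} by $1$. Case 2 gives smaller exponents of $n$ than Theorem \ref{prev} does for any fixed ratio $c/\tau_p$, already for a constant $c$. By running $n$ queries, case 1 also solves the $c$-approximate bichromatic close pair problem in every $l_p$, $p<\infty$, in deterministic time $\Oc(d^5n^{2-\delta})$.

Under the strong exponential time hypothesis, case 1 cannot be extended to $p=\infty$. Indeed, for $x,q\in\{0,1\}^d$, the $l_\infty$ distance between $2x$ and $\mathbf 1-2q$ is $1$ if $x$ and $q$ are orthogonal, and $3$ otherwise \cite{Ind01}. So $c<3$ would give a subquadratic algorithm for orthogonal vectors \cite{Wil}. Under the same hypothesis, $\delta$ must tend to $0$ as $c\to1$ \cite{Rub}.

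We do not optimize the constants. Our polynomials in $d$ are larger than those of \cite{Wyg}, and we match neither the Las Vegas exponents of \cite{Wei} for $p\le2$ nor the Monte Carlo factor $\Oc(\log p)$ of \cite{AS} in case 2. Cases 1 and 2 are proved in Sections \ref{algo} and \ref{algo2}.

\section{Definitions}

We use the real RAM with unit-cost floor, exponential and logarithm. We assume $d\ge2$, and read $\log$ in running times as $\max\{1,\log\}$. Finite sets may contain repeated points. The symbol $\E$ denotes the average over a finite set; no algorithm below uses random bits.

The standard scalar product is written $f\cdot g$. For every $e$, one can construct in time $e^3\log^{\Oc(1)}e$ a list of $\Oc(e^2)$ vectors $w\in\{-1,1\}^e$ with uniform, $4$-wise independent coordinates \cite{ABI}. We call it a \emph{sign family}. It satisfies
\begin{equation}\label{moments}
\E_w (w\cdot f)(w\cdot g)=f\cdot g,\qquad \E_w(w\cdot f)^4\le3\dist{f}_2^4 .
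\end{equation}

Codes are vectors indexed by $\Z_D$. For them we put $\dotpr fg=\frac1D\sum_if_ig_i$ and $\dist f^2=\dotpr ff$. Given \emph{shifts} $s_1,\dots,s_k\in\Z_D$, the \emph{window} $a\in\Z_D$ is the sequence of positions $a+s_1,\dots,a+s_k$. The entries of $f$ at these positions form its \emph{pattern} in the window $a$. Put $\dotpr fg_a=\frac1k\sum_jf_{a+s_j}g_{a+s_j}$. For every choice of shifts,
\begin{equation}\label{avg}
\E_a\dotpr fg_a=\dotpr fg .
\end{equation}

For a finite $Y\subset\R^d$, let $z_Y$ be a coordinatewise median of $Y$. The \emph{$\varrho$-core} of $Y$ is $Y\cap B(z_Y,5\varrho)$. It can be computed in time $\Oc(d|Y|)$.

\section{The algorithm}\label{algo}

We start with two geometric observations and the construction of the codes.

\begin{observation}[Initial groups]\label{grid}
In time $\Oc(dn\log n)$ we can partition $P$ into groups of diameter at most $6d^2$ with the following property. Given $q$, in time $\Oc(d^2\log n)$ we can find at most $d+1$ groups that lie in $B(q,6d^2)$ and cover $P\cap B(q,1)$.
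\end{observation}
\begin{proof}
For $j=0,\dots,d$, take the grid whose boundaries in each coordinate are $3j+3(d+1)\Z$. Its cells have diameter at most $3(d+1)d\le6d^2$. An interval $[x_i-1,x_i+1]$ contains a boundary of at most one grid. Hence, for some $j$, the ball $B(x,1)$ lies in one cell of the grid $j$. Assign $x$ to that cell, and sort the points by their cells. A query finds the $d+1$ cells containing it by binary search. \qed
\end{proof}

\begin{observation}[Cores contain dense balls]\label{core}
If $B(q,\varrho)$ contains at least $3|Y|/4$ points of $Y\neq\emptyset$, then $B(q,\varrho)\subseteq B(z_Y,5\varrho)$.
\end{observation}
\begin{proof}
Let $z=z_Y$. For each $i$, at least half of the points $y\in Y$ satisfy $|y_i-q_i|\ge|z_i-q_i|$, and at least $|Y|/4$ of these lie in $B(q,\varrho)$. Summing over $i$ gives
\[\tfrac14|Y|\,\dist{z-q}_p^p\le\sum_{y\in Y\cap B(q,\varrho)}\dist{y-q}_p^p\le|Y|\varrho^p.\]
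Thus $\dist{z-q}_p\le4\varrho$. \qed
\end{proof}

\begin{lemma}[Bounded codes]\label{codes}
For every $\eta\in(0,1)$ there are a finite set $\Sigma\subset[-1,1]$ and a number $\Lambda>0$, depending only on $p$ and $\eta$, and maps $u,v:B(0,1)\to\Sigma^D$ with $D=\Oc(d^2\log^2d)$, such that
\[\bigl|\Lambda\dotpr{u(x)}{v(q)}-\dist{x-q}_p^p\bigr|\le\eta\qquad\text{for all }x,q\in B(0,1).\]
After a setup in time $\Oc(d^4)$, both maps can be evaluated in time $\Oc(dD)$.
\end{lemma}
\begin{proof}
Let $\zeta=\eta/(10p2^p)$. Let $\Gamma$ consist of the numbers $\pm(1+\zeta)^{-j}$, $j=0,1,\dots$, of absolute value at least $\zeta/d$. Round each coordinate of $x$ towards zero to $\Gamma\cup\{0\}$, and call the result $\bar x$. Then $|x_i-\bar x_i|\le\zeta|x_i|+2\zeta/d$, so $\dist{x-\bar x}_p\le3\zeta$. Rounding both $x$ and $q$ therefore changes $\dist{x-q}_p^p$ by at most $3p2^p\zeta$.

Put $F(s,t)=|s-t|^p-|s|^p-|t|^p$, so that
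\[\dist{\bar x-\bar q}_p^p=\dist{\bar x}_p^p+\dist{\bar q}_p^p+\sum_iF(\bar x_i,\bar q_i).\]
Call $s,t$ \emph{comparable} if both are nonzero and $\zeta<|s/t|<1/\zeta$. If $|s|\le\zeta|t|$, the mean value theorem gives $|F(s,t)|\le p2^p\zeta|t|^p$. As $F$ is symmetric, the incomparable pairs contribute at most $2p2^p\zeta$ in absolute value to the sum.

Define vectors indexed by $(i,s)\in\{1,\dots,d\}\times\Gamma$:
\begin{align*}
U(x)_{i,s}&=|s|^{p/2}\,\mathbf 1[\bar x_i=s],\\
V(q)_{i,s}&=|s|^{-p/2}F(s,\bar q_i)\,\mathbf 1[s,\bar q_i\text{ are comparable}].
\end{align*}
Append the coordinates $(\dist{\bar x}_p^p,1)$ to $U(x)$ and $(1,\dist{\bar q}_p^p)$ to $V(q)$. Then $U(x)\cdot V(q)$ is within $5p2^p\zeta=\eta/2$ of $\dist{x-q}_p^p$. Each $t$ is comparable with $\Oc(1)$ values $s\in\Gamma$, and for these $F(s,t)^2|s|^{-p}=\Oc(|t|^p)$. Hence both vectors have $\Oc(d)$ nonzero entries, and their Euclidean norms are bounded by a constant $L$.

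Take a sign family $(w_a)_{a\in\Z_D}$ in the dimension of $U$ and $V$, which is $\Oc(d\log d)$. Let $T$ be a positive integer. Put $[t]=0$ if $|t|>T$, and otherwise let $[t]$ be $t$ rounded towards zero to a multiple of $1/T$. Write $\alpha_a=w_a\cdot U(x)$ and $\alpha'_a=w_a\cdot V(q)$. By \eqref{moments}, $\E(\alpha_a-[\alpha_a])^2\le(1+3L^4)/T^2$, and likewise for $\alpha'_a$. Since $|[t]|\le|t|$, the Cauchy--Schwarz inequality gives
\[\bigl|\E\,[\alpha_a][\alpha'_a]-U(x)\cdot V(q)\bigr|\le2L\sqrt{1+3L^4}/T,\]
which is at most $\eta/2$ for a large constant $T$. Set $u(x)_a=[\alpha_a]/T$, $v(q)_a=[\alpha'_a]/T$ and $\Lambda=T^2$. \qed
\end{proof}

To \emph{encode a ball} means to translate and scale it to $B(0,1)$ and then apply the codes. In the rest of this section we assume, as we may, that $c\le2$, and we put
\[\xi=\tfrac12(c-1)\,80^{-p}.\]

\subsection{The `fast query' version}

The next lemma replaces any query by one of polynomially many vectors known in advance.

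\begin{lemma}[Canonical queries]\label{canon}
Fix a finite $\Sigma\subset[-1,1]$ and $\beta\in(0,1]$. Given $X\subseteq\Sigma^D$ with $|X|\le n$, in time $(nD)^{\Oc(1)}$ we can build a list $W\subset\R^D$ and tables with the following property. For any $g\in\Sigma^D$, in time $\Oc(D^2+D\log n)$ we can find the index of some $w\in W$ such that $|\dotpr{g-w}x|\le3\beta$ for all $x\in X$.
\end{lemma}
\begin{proof}
Let $X^\pm=X\cup(-X)\cup\{0\}$ and $\lambda=\beta^2/2$. We first choose shifts such that
\begin{equation}\label{gram}
|\dotpr xy_a-\dotpr xy|\le\lambda\qquad\text{for all }x,y\in X^\pm,\ a\in\Z_D .
\end{equation}
Choose each $s_j$ in turn to minimize
\[\sum_{x,y,a}\exp\Bigl(\lambda\sum_{i\le j}\bigl(x_{a+s_i}y_{a+s_i}-\dotpr xy\bigr)\Bigr).\]
By Hoeffding's lemma, a uniform $s_j$ multiplies this sum by at most $e^{\lambda^2/2}$ on average. After $k=\lceil2\lambda^{-2}\ln((2n+1)^2D)\rceil$ steps the sum, and so each of its terms, is at most $e^{k\lambda^2}$. Since $X^\pm$ is symmetric, \eqref{gram} follows.

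For a window $a$, run the following procedure. Start with $w_a=0$. While some $y\in X^\pm$ has $\dotpr{g-w_a}y_a>\beta$, add $\beta y$ to $w_a$. The quantity $\dotpr{g-w_a}{g-w_a}_a$ starts at most at $1$ and drops by more than $\beta^2$ in each step. Padding with zeros, we end with
\[w_a=\beta(y_{a,1}+\dots+y_{a,t}),\qquad t=\lceil\beta^{-2}\rceil,\quad y_{a,i}\in X^\pm .\]
The procedure reads only the pattern of $g$ in the window. So we can tabulate the indices of the $y_{a,i}$ for all $D|\Sigma|^k=(nD)^{\Oc(1)}$ pairs of a window and a pattern.

For $x\in X$, the stopping rule and \eqref{gram} give
\[|\dotpr gx_a-\dotpr{w_a}x|\le\beta+\beta t\lambda\le2\beta.\]
The query looks up all the $w_a$ and computes $\bar w=\E_aw_a$. By \eqref{avg}, $|\dotpr{g-\bar w}x|\le2\beta$.

It remains to shorten the description of $\bar w$. This vector is the average of the $Dt$ vectors $\beta t\,y_{a,i}$, each of norm at most $2/\beta$. Pick $f_1,\dots,f_\ell$ among them, where $\ell=\lceil16\beta^{-4}\rceil$, so that
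\[\Bigl\langle\sum_{i<j}(f_i-\bar w),\,f_j-\bar w\Bigr\rangle\le0\qquad\text{for each }j.\]
This is possible because the left side averages to zero over the candidates for $f_j$. Then $\dist{\sum_j(f_j-\bar w)}^2\le16\ell/\beta^2$, so $w=\frac1\ell\sum_jf_j$ satisfies $\dist{w-\bar w}\le\beta$, and $w$ has the required property. We let $W$ consist of the vectors $\frac{\beta t}{\ell}(y_1+\dots+y_\ell)$, indexed by the $\ell$-tuples from $X^\pm$. The query time is $\Oc(Dk+D^2)$. \qed
\end{proof}

\paragraph{Preprocessing.}
Let $R_0$ be the least power of two that is at least $6d^2$. For each $z\in P$ and $R\in\{2,4,\dots,R_0\}$, encode $B(z,2R)$ and apply Lemma \ref{canon} to the codes $u(x)$ of the points $x\in P\cap B(z,2R)$. Choose $\eta$ and then $\beta$ so that $2^p(\eta+3\Lambda\beta)\le\xi$. For each $w\in W$, sort these points by the estimate
\[e_w(x)=(2R)^p\Lambda\dotpr{u(x)}w,\]
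and record how many of them have $e_w(x)\le1+\xi R^p$. This takes time $(nd)^{\Oc(1)}$. If $q\in B(z,R)$ and $w$ is the vector found for $g=v(q)$, then the list contains $P\cap B(q,1)$, and each $e_w(x)$ is within $\xi R^p$ of $\dist{x-q}_p^p$.

\paragraph{Query.}
If Observation \ref{grid} finds no group, we answer $S=\emptyset$. Otherwise it gives $z\in P$ with $q\in B(z,R)$ for $R=R_0$.

While $R\ge4$, we find $w$ and take the first point $z'$ of its list. If $P\cap B(q,1)\ne\emptyset$, then
\[\dist{z'-q}_p^p\le1+2\xi R^p\le2(R/4)^p\le(R/2)^p .\]
So we answer $S=\emptyset$ if $\dist{z'-q}_p>R/2$, and otherwise continue with $(z',R/2)$.

When $R=2$, we let $S$ be the recorded prefix of the list. It contains $P\cap B(q,1)$, and its points satisfy $\dist{x-q}_p^p\le1+2\xi2^p\le c^p$. There are $\Oc(\log d)$ rounds, so the query time is $\Oc(d^5\log n)$.

\subsection{The `fast preprocessing' version}

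We now partition the input so that, for every query, almost all points of a part have nearly the same scalar product with it.

\begin{lemma}[Partition with few exceptions]\label{regular}
Fix a finite $\Sigma\subset[-1,1]$ and $\beta\in(0,1]$. There is $b>0$ with the following property. Given a set $X$ of $m$ vectors from $\Sigma^D$ and $N\ge2$, in time $\Oc(D^2m\log N)$ we can partition $X$ into $\Oc(N\log m)$ parts $Y$, assign a vector $\mu_Y$ to each part, and build a data structure. For any $g\in[-1,1]^D$, the structure lists in time $\Oc(DN\log m+DmN^{-b})$ a set $E\subseteq X$ such that
\[|\dotpr g{x-\mu_Y}|\le\beta\qquad\text{for every part $Y$ and every }x\in Y\setminus E .\]
\end{lemma}
\begin{proof}
Let $\theta=\beta^2/16$, and let $k$ be the largest integer with $(2|\Sigma|)^{k(1+1/\theta)}\le N$. If $k=0$, then $N=\Oc(1)$ and we can take $E=X$. So let $k\ge1$. We show how to handle a subset $X'$ with at least half of the vectors, using at most $N$ parts and query time $\Oc(DN+DmN^{-b})$. Repeating the construction on $X\setminus X'$ then proves the lemma, since the sizes decrease geometrically.

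\emph{Choosing the shifts.} We keep a partition $\Pc$ of $X$, initially $\{X\}$. Let $\mu(x)$ be the mean of the class of $x$ in $\Pc$. Given $s_1,\dots,s_j$, let $\Pc_{a,j}$ be the refinement of $\Pc$ by the entries at $a+s_1,\dots,a+s_j$, and let $\mu_{a,j}(x)$ be the mean of the class of $x$ in $\Pc_{a,j}$. Put
\[\Delta_{a,j}(x)=\bigl(\mu_{a,j-1}(x)-\mu(x)\bigr)_{a+s_j}.\]
For $j=1,\dots,k$, choose $s_j$ to minimize $\E_{a,x}\Delta_{a,j}(x)^2$. Computing the means and trying all values of $s_j$ takes time $\Oc(D^2m)$. The minimum is at most the average, so
\begin{equation}\label{drift}
\E_{a,x}\Delta_{a,j}(x)^2\le\E_{a,x}\dist{\mu_{a,j-1}(x)-\mu(x)}^2\le\E_{a,x}\dist{\mu_{a,k}(x)-\mu(x)}^2 .
\end{equation}
The second inequality holds because $\Pc_{a,k}$ refines $\Pc_{a,j-1}$.

If $\E_x\dist{\mu_{a,k}(x)-\mu(x)}^2>\theta$ for some $a$, replace $\Pc$ by $\Pc_{a,k}$ and choose the shifts anew. By the Pythagorean identity, this increases $\E_x\dist{\mu(x)}^2\in[0,1]$ by more than $\theta$. So it happens fewer than $1/\theta$ times. At the end $|\Pc|\le|\Sigma|^{k/\theta}$, and the right side of \eqref{drift} is at most $\theta$. Hence $\E_{x,a,j}|\Delta_{a,j}(x)|\le\beta/4$. By Markov's inequality, the set
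\[X'=\{x\in X:\E_{a,j}|\Delta_{a,j}(x)|\le\beta/2\}\]
has at least $m/2$ elements. Its parts are its nonempty intersections with the classes of $\Pc$, and $\mu_Y$ is the mean of the class containing $Y$.

\emph{Finding the exceptions.} For a query $g$, put
\[Z_a(x)=\frac1k\sum_{j=1}^kg_{a+s_j}\bigl(x-\mu_{a,j-1}(x)\bigr)_{a+s_j},\]
and let $E$ consist of all $x$ with $|Z_a(x)|>\beta/2$ for some $a$. By \eqref{avg},
\[\dotpr g{x-\mu(x)}=\E_aZ_a(x)+\E_{a,j}\,g_{a+s_j}\Delta_{a,j}(x).\]
For $x\in X'\setminus E$, both terms have absolute value at most $\beta/2$, as required.

Fix any $g$ and $a$, and let $x$ be uniform in $X$. The $j$-th summand of $kZ_a(x)$ is constant on the classes of $\Pc_{a,j}$, has mean zero on each class of $\Pc_{a,j-1}$, and has absolute value at most $2$. By Azuma's inequality, the number of $x$ with $|Z_a(x)|>\beta/2$ is at most
\[2me^{-\beta^2k/32}=\Oc(mN^{-b})\]
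for a constant $b>0$.

For each $a$, we store the nested partitions $\Pc_{a,0},\dots,\Pc_{a,k}$ as a forest. It has at most $(k+1)|\Sigma|^{k(1+1/\theta)}\le N$ nodes. A node at depth $j\ge1$ stores the number $(x-\mu_{a,j-1}(x))_{a+s_j}$, which is common to its members, and a leaf also stores its members. One traversal evaluates $Z_a$ at all leaves, and we list the members of those with $|Z_a|>\beta/2$. The total time is $\Oc(DN+DmN^{-b})$. \qed
\end{proof}

Let $N=\lceil n^{1/10}\rceil$, where we may assume $n\ge2$. Call a set \emph{heavy} if it has more than $n/N$ points, and \emph{light} otherwise. Each input point will be \emph{settled} at exactly one place in the structure, and the query decides only there whether the point belongs to $S$. Thus no point is counted twice. To \emph{check} a point means to put it in $S$ exactly when its distance from $q$ is at most $1$.

First apply Observation \ref{grid}. The points of the light groups are settled, and the query checks those that lie in the groups found for it. The heavy groups enter the first round, with $R=6d^2$.

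\paragraph{One round.}
A round receives fewer than $N$ disjoint groups $G$, each in a known ball $B(z_G,R)$, where $R\ge1$. For each $G$, encode $B(z_G,2R)$ and apply Lemma \ref{regular} to the codes $u(x)$, $x\in G$. Choose $\eta$ and then $\beta$ so that $2^{p+1}(\eta+\Lambda\beta)\le\xi$. In total we get $M=\Oc(N^2\log n)$ parts.

If $q\notin B(z_G,2R)$, then $G$ misses $B(q,1)$ and the query skips it. Otherwise the query computes the set $E$ for $g=v(q)$. For each part $Y$ of $G$ we then have
\begin{equation}\label{flat}
\bigl|\dist{x-q}_p^p-\dist{y-q}_p^p\bigr|\le\xi R^p\qquad\text{for all }x,y\in Y\setminus E .
\end{equation}

\emph{Suppose that $R<80$.} This is the last round, and all its points are settled. The query checks the points of $E$. In each part with $Y\setminus E\neq\emptyset$ it picks one $y\in Y\setminus E$, and puts all of $Y\setminus E$ in $S$ exactly when $\dist{y-q}_p^p\le1+\xi R^p$. By \eqref{flat}, no point of $B(q,1)$ is lost, and every accepted point satisfies $\dist{x-q}_p^p\le1+2\xi R^p\le c^p$. Once $E$ is marked, finding $y$ and $|Y\setminus E|$ takes time $\Oc(1+|Y\cap E|)$.

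\emph{Suppose that $R\ge80$.} Let $\varrho=R/40\ge2$. The points outside the $\varrho$-cores of their parts are settled. The query checks such a point $x\in Y$ if $x\in E$ or $|Y\cap E|>|Y|/4$. This makes $\Oc(|E|)$ checks. To see that nothing is lost, let $x\in(Y\setminus E)\cap B(q,1)$ and $|Y\cap E|\le|Y|/4$. By \eqref{flat}, every $y\in Y\setminus E$ satisfies
\[\dist{y-q}_p^p\le1+\xi R^p\le2(\varrho/2)^p\le\varrho^p.\]
By Observation \ref{core}, $x$ lies in the core of $Y$.

Next we merge the cores, regarding $z_Y$ as the center of the core of $Y$. Suppose some remaining core has a center $z$ such that the remaining cores with centers in $B(z,12\varrho)$ have a heavy union. Then we remove these cores and pass their union to the next round as a group. We repeat this as long as possible. We obtain fewer than $N$ groups, each in a ball of radius $17\varrho\le R/2$, and the next round uses $R/2$.

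The points of the leftover cores are settled. The query scans the centers of these cores, and checks all points of those with $\dist{z_Y-q}_p\le6\varrho$. The other cores miss $B(q,1)$. The selected centers are within $12\varrho$ of each other, so the selected cores have a light union.

\paragraph{Complexity.}
There are $\Oc(\log d)$ rounds. In each, preprocessing takes time $\Oc(ndD+D^2n\log n)$, plus $\Oc(dM^2N)=\Oc(dn)$ for merging. The total is $\Oc(d^5n\log n)$. A query spends time $\Oc(d^2\log n+d^2n/N)$ on the initial groups, and
\[\Oc(dDN^2\log n+dDnN^{-b}+dn/N)\]
in each round. The total is $\Oc(d^5n^{1-\delta})$ for $\delta=\min\{b,1\}/10$. This proves case 1 of Theorem \ref{main}.

\section{The improved algorithm for large $c$}\label{algo2}

For large $c$ we use binary codes in which close points differ very rarely. The patterns near a given one are then few, and either the query or the input point can afford to enumerate them.

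\begin{lemma}[Binary codes]\label{binary}
For every $\sigma\in(0,1)$ there is $\kappa\in(0,1)$ such that the following holds. For every $\lambda>0$ there are $\nu>0$ and a map $h:B(0,1)\to\{0,1\}^D$, with $D=\Oc(d^2)$ and evaluation time $\Oc(dD)$, such that $h(x)$ and $h(y)$ differ
\begin{itemize}
\item in at most $\lambda D$ positions if $\dist{x-y}_p\le\nu$;
\item in at least $\kappa D$ positions if $\dist{x-y}_p>\sigma$.
\end{itemize}
The numbers $\kappa$ and $\nu$ do not depend on $d$.
\end{lemma}
\begin{proof}
The Mazur map $\psi(x)_i=\operatorname{sign}(x_i)|x_i|^{p/2}$ is a bijection between the unit balls of $l_p^d$ and $l_2^d$. Both $\psi$ and its inverse are uniformly continuous, with moduli depending only on $p$ \cite[Chapter 9]{BL}. For $w$ in a sign family in dimension $d$, and for $t\in\{0,\dots,T-1\}$, put
\[h(x)_{w,t}=\lfloor w\cdot\psi(x)/8+t/T\rfloor\bmod2 .\]
Let $f=(\psi(x)-\psi(y))/8$, so that $\dist f_2\le1/4$. If $|w\cdot f|\le1$, the fraction of $t$ for which the two bits differ is within $1/T$ of $|w\cdot f|$. Hence the codes differ in a fraction at most $\E_w|w\cdot f|+1/T\le\dist f_2+1/T$ of the positions.

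By \eqref{moments} and the Paley--Zygmund inequality, $|w\cdot f|\ge\dist f_2/2$ for at least $3/16$ of all $w$. By Chebyshev's inequality, $|w\cdot f|>1$ for at most $1/16$ of them. So the codes differ in a fraction at least $\frac18(\dist f_2/2-1/T)$ of the positions.

Choose $\varphi\in(0,1)$ so that $\dist{x-y}_p>\sigma$ implies $\dist f_2\ge\varphi$, and put $\kappa=\varphi/32$. Then take $T=\lceil\max\{4/\varphi,2/\lambda\}\rceil$, and choose $\nu$ so that $\dist{x-y}_p\le\nu$ implies $\dist f_2\le\lambda/2$. \qed
\end{proof}

In this section we work inside a set of $m$ points, and a set is \emph{heavy} if it has more than $m/N$ points.

\begin{lemma}[Light buckets]\label{split}
Let $|G|\le m$ and $N\ge\max\{D,3\}$, and put $k=\lceil12\kappa^{-1}\ln N\rceil$. Suppose the points of $G$ have codes in $\{0,1\}^D$, and the codes of points at distance more than $\varrho$ differ in at least $\kappa D$ positions. In time $\Oc((d+D)Dk|G|)$ we can find $k$ shifts and at most $kDN|G|/m$ cores, each in a ball of radius $5\varrho$, with the following property. Let $G'$ be the set of points of $G$ that lie in no core. Then every \emph{bucket}
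\[G'_{a,\pi}=\{x\in G':\text{the code of $x$ has pattern $\pi$ in the window }a\}\]
is light.
\end{lemma}
\begin{proof}
We may assume that $G$ is heavy. For each $a$, keep a family $\mathcal H_a$ of disjoint heavy sets, initially $\{G\}$. In step $j$ we process every $a$ and every $Y\in\mathcal H_a$. We output the $\varrho$-core of $Y$, split the rest of $Y$ by the bit at $a+s_j$, and replace $Y$ by those pieces that are heavy. As $|\mathcal H_a|\le N|G|/m$, the number of cores is as claimed.

We choose $s_j$ to minimize the new value of $\Phi=\sum_a\sum_{Y\in\mathcal H_a}|Y|^2$. If $x\in Y$ is outside the core, then by Observation \ref{core} more than $|Y|/4$ points of $Y$ lie outside $B(x,\varrho)$. For a uniform $s_j$, the piece containing $x$ therefore has average size at most $(1-\kappa/4)|Y|$. Summing over $x$ shows that each step multiplies $\Phi$ by at most $1-\kappa/4$. After $k$ steps, $\Phi\le Dm^2N^{-3}\le(m/N)^2$, so all the families are empty.

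Thus, for each $a$, every $x\in G'$ fell into a light piece at some step. That piece contains all points of $G'$ that agree with $x$ on the bits read so far, and so it contains the bucket of $x$. \qed
\end{proof}

The next observation is the ball growing argument of \cite{AP}.

\begin{observation}[Colored blocks]\label{color}
Given $M$ points, $t>0$ and an integer $K\ge1$, in polynomial time we can partition the points into blocks, each within distance $Kt$ of a root, and color the blocks with at most $1+M^{1/K}\ln M$ colors, so that distinct blocks of the same color are more than $t$ apart.
\end{observation}
\begin{proof}
For a new color, let $Z$ be the set of uncolored points. While $Z\neq\emptyset$, pick $z\in Z$ and an integer $0\le i<K$ with
\[|Z\cap B(z,(i+1)t)|\le M^{1/K}|Z\cap B(z,it)|.\]
Such an $i$ exists because $|Z|\le M$. Make $Z\cap B(z,it)$ a block with root $z$, and remove $B(z,(i+1)t)$ from $Z$. Each color covers at least an $M^{-1/K}$ fraction of the uncolored points. \qed
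\end{proof}

\begin{lemma}[One level of recursion]\label{level}
For every $\epsilon\in(0,1/2]$ there are constants $c_0$ and $C\ge1$ such that the following holds. Given a set $Q$ of $m$ points and $N\ge Cd^2$, we can build subsets of $Q$ of size at most $m/\sqrt N$, called \emph{children}, and a query procedure. Given $q$, the procedure either returns a point of $Q\cap B(q,c_0)$, or selects children that cover $Q\cap B(q,1)$. There are two versions, with the following upper bounds.
\begin{center}
\begin{tabular}{l@{\quad}c@{\quad}c}
 & `fast query' & `fast preprocessing'\\ \hline
children containing a point & $d^CN^{2\epsilon}$ & $d^C$\\
selected children & $d^C$ & $d^CN^{2\epsilon}$\\
query time & $d^C\log(mN)$ & $N^C\log m$\\
construction time & $d^CN^{2\epsilon}m\log(mN)+N^C$ & $d^Cm\log(mN)+N^C$
\end{tabular}
\end{center}
\end{lemma}
\begin{proof}
Let $K=\lceil8/\epsilon\rceil$ and $\sigma=1/(200K)$. Take $\kappa$ from Lemma \ref{binary} and $k$ from Lemma \ref{split}. Choose $\lambda\in(0,1/2)$ whose binary entropy, in natural units, is at most $\epsilon\kappa/13$. Call two patterns \emph{similar} if they differ in at most $\lambda k$ places. As $k\le13\kappa^{-1}\ln N$, each pattern is similar to at most $N^\epsilon$ patterns. Take $\nu$, $D$ and $h$ from Lemma \ref{binary}, and put $r_0=\max\{1,1/\nu\}$ and $c_0=6r_0$. For $C$ large enough we have $D\le N$, $k\le N$ and $1+4N^{\epsilon/2}\ln N\le N^\epsilon$.

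Apply Observation \ref{grid} to $Q$. The light groups become children, and the query selects those found for it. The heavy groups enter the first round, with $r=6d^2$. In general, a round receives at most $N^4$ disjoint nonempty \emph{clusters}, each within distance $r$ of its center.

\emph{The last round.} If $r\le r_0$, take one point from each cluster. On these points, build the `fast query' structure of case 1 with factor $2$, rescaled to radius $3r_0$. If some cluster meets $B(q,1)$, this structure returns a point, and any point it returns is within $c_0$ of $q$.

\emph{Regions.} Now let $r>r_0$. Call a cluster \emph{relevant} if its center is within $2r$ of $q$. Every cluster that meets $B(q,1)$ is relevant. Apply Observation \ref{color} to the centers with $t=12r$. This uses at most $N^\epsilon$ colors. Each block gets a \emph{region}, as follows.
\begin{itemize}
\item In the `fast preprocessing' version, the region is the union of the clusters of the block. The query scans all centers and visits the regions of the relevant clusters. Relevant centers are within $4r$ of each other, so it visits at most one region of each color.
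\item In the `fast query' version, the region is the union of all clusters whose centers are within $6r$ of the block. A cluster lies in at most one region of each color. On the centers, we build the `fast query' structure of case 1 with radius $2r$ and factor $2$. It either shows that no cluster is relevant, or returns a center within $4r$ of $q$. In the latter case the query visits only the region of the block of that center. This region contains all relevant clusters.
\end{itemize}
In both versions, a region and every query that visits it lie in $B(z,20Kr)$, where $z$ is the root of the block.

\emph{The next round.} For each region $G$, encode this ball by $h$ and apply Lemma \ref{split} with $\varrho=\sigma\cdot20Kr=r/10$. The regions have total size at most $N^\epsilon m$, so there are at most $kDN^{1+\epsilon}\le N^4$ cores, each in a ball of radius $r/2$. If a point lies in several cores, keep it in just one. The nonempty sets that result are the clusters of the next round, which uses $r/2$.

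\emph{Children.} In the `fast preprocessing' version, the buckets $G'_{a,\pi}$ are children. For each visited region and each $a$, the query selects those whose pattern is similar to its own. In the `fast query' version, the child indexed by $(a,\pi)$ is the union of the buckets $G'_{a,\pi'}$ over all $\pi'$ similar to $\pi$. For each $a$, the query selects the child indexed by its own pattern. In both versions a child has at most $N^\epsilon m/N\le m/\sqrt N$ points.

Suppose that $x\in B(q,1)$ enters this round and not the next. Then $x\in G'$ for a visited region $G$. As $1/(20Kr)\le\nu$, the codes of $x$ and $q$ differ in at most $\lambda D$ positions. By \eqref{avg}, their patterns are similar in some window. So $x$ lies in a selected child.

\emph{Complexity.} There are $\Oc(\log d)$ rounds. In a round of the `fast query' version, a point enters at most $DN^{2\epsilon}$ children and the query selects at most $D$. In the other version the two numbers are exchanged. The blocks, the structures from case 1, and the tables indexed by a region, a window and one of the $2^k=N^{\Oc(1)}$ patterns are set up in time $N^{\Oc(1)}$. The remaining costs are those of Observation \ref{grid}, of the codes, of Lemma \ref{split} and of writing down the children. This gives the table for $C$ large enough. \qed
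\end{proof}

We now prove case 2 of Theorem \ref{main}. Let $A\ge1$ be the exponent of case 1 for the factor $2$. Put $\gamma=\epsilon/(AC)$ and $N=\lceil Cd^2n^\gamma\rceil$. Starting from $P$, apply Lemma \ref{level} recursively to every set with more than $N^C$ points. The other nonempty sets are leaves. A query follows all selected children, and stops as soon as a point is returned.

A set at depth $j$ has at most $nN^{-j/2}$ points. So the depth $L$ of the recursion satisfies $N^L\le n^2$, which gives
\[L\le2/\gamma=\Oc(1)\qquad\text{and}\qquad N^{2\epsilon L}\le n^{4\epsilon}.\]
We also have $N^{AC}\le d^{\Oc(1)}n^\epsilon$. At an internal node $N^C<m\le n$, so the additive term $N^C$ of the construction time is dominated, and $\log(mN)=\Oc(\log n)$.

In the `fast preprocessing' version, the query scans the leaves it reaches. All the sets have total size $d^{\Oc(1)}n$, so preprocessing takes time $d^{\Oc(1)}n\log n$. A query visits $d^{\Oc(1)}n^{4\epsilon}$ nodes and spends time $\Oc(dN^C\log n)$ in each. The total is at most $d^{\Oc(1)}n^{6\epsilon}$.

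In the `fast query' version, each leaf gets the `fast query' structure of case 1 with factor $2$. For a leaf of size $m$, this costs $(dm)^A\le m\,d^AN^{AC}$. All the sets have total size $d^{\Oc(1)}n^{1+4\epsilon}$, so preprocessing takes time at most $d^{\Oc(1)}n^{1+6\epsilon}$. A query visits $d^{\Oc(1)}$ nodes and spends time $d^{\Oc(1)}\log n$ in each.

Replacing $\epsilon$ by $\epsilon/6$ completes the proof of Theorem \ref{main}.

\section{Conclusion and Future Work}

In every $l_p$ with finite $p$, and for every $c>1$, near neighbor search can be done deterministically with either logarithmic query time or $\Oc(n\log n)$ preprocessing time, up to polynomial factors in $d$.

The remaining questions are quantitative. For $p\le2$, we do not know whether the exponents of \cite{Wei} can be reached by a deterministic construction whose running time is close to the size of the structure. For large $p$, our constant $c_0(p,\epsilon)$ inherits an exponential dependence on $p$ from the Mazur map. It would be interesting to reduce it to $\Oc(\log p)$ while keeping the preprocessing deterministic and near-linear.

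\end{document}
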